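\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Tr}{Trace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A martingale averaging approach to power robust forward performance
processes in dissipative stochastic factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Li, Li and Liang that
represents a robust forward performance process of power $\delta\in(0,1)$,
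without penalty, by an ergodic BSDE. As in their work, the market price of risk
is bounded and Lipschitz, and the factor has constant non-degenerate volatility
and a sufficiently dissipative drift. Existence and uniqueness for the ergodic
BSDE both follow from one inequality, which comes from the orthogonality of
martingale increments. No discounted equation, compactness argument, recurrence
theorem or differentiation of a BSDE is needed. The strategies are shown to be
optimal for the game, and an example shows that they need not be best replies
to every fixed control. For bounded portfolio sets we also recover the value of
the ergodic risk-sensitive game.
\end{abstract}

\section{Introduction}

The purpose of this paper is to simplify the construction of robust forward
performance processes in a stochastic factor model. Forward performance
processes are due to Musiela and Zariphopoulou (see \cite{MZ}), and their robust
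version to K\"allblad, Ob{\l}\'oj and Zariphopoulou \cite{KOZ}. The main theorem
of Li, Li and Liang \cite[Theorem 12]{LLL} concerns a market driven by a
non-degenerate and sufficiently dissipative factor $V$. It states that, for
$\delta\in(0,1)$,
\[
U(x,t)=\frac{x^\delta}{\delta}e^{y(V_t)-\lambda t}
\]
is a robust forward performance process, where $(y,z,\lambda)$ is the unique
Markovian solution of an ergodic backward stochastic differential equation
(BSDE). It also identifies the optimal controls and strategies in the game
between the investor and the market.

Most of the difficulty lies in solving the ergodic BSDE. For this, \cite{LLL}
quotes Liang and Zariphopoulou \cite{LZ}, who adapt the method of Fuhrman, Hu
and Tessitore \cite{FHT}. In that method one solves discounted BSDEs on an
infinite horizon \cite{BH}, extracts a subsequence as the discount vanishes, and
proves convergence of the martingale integrands. The integrand is then
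identified with a gradient, which calls for differentiability in the initial
point. Uniqueness is a separate matter. Its established proof, by Debussche, Hu
and Tessitore \cite{DHT}, uses the recurrence of the factor after perturbation
by a bounded measurable drift. Among later extensions, Jackson and Liang
\cite{JL} treat super-quadratic drivers by reduction to this theory. Lin, Lise
and Touzi \cite{LLT} allow time and path dependence, and use a mixing property
for uniqueness in the Markov case.

We work with finite horizons only. The difference of two solutions is a
martingale under a changed measure. It is also a function of the current factor,
of linear growth, so its variance stays bounded as the horizon grows. Its
increments over most time windows of a fixed length are therefore small. On one
window the change of measure can be undone at a fixed cost, and under the
original measure the factor forgets its starting point. Averaging over the
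windows shows that the difference is almost constant (Lemma \ref{key}). Applied
to two horizons, this makes the normalized finite horizon solutions a Cauchy
family, which gives existence. Applied to two ergodic solutions, it gives
uniqueness.

The remaining steps are short as well. The bound on $z$ is read off from
quadratic variations. One gradient formula gives both the saddle point and the
estimates on the driver. The verification uses neither an Isaacs equation nor
BMO theory. Apart from textbook stochastic calculus, the only result quoted is
the well-posedness of Lipschitz BSDEs on a bounded interval.

Theorem \ref{main} is the theorem of \cite{LLL}, under a slightly weaker
dissipativity requirement. The strategies in it are optimal in the usual sense
that they attain the values of the game. The proof in \cite{LLL} asserts in
addition that they are best replies to every fixed control of the opponent. We
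do not prove this, because it is false in general (Section \ref{sec:example}).

Several ingredients are borrowed. The truncation of the driver is from
\cite{LZ}, the Lipschitz estimate by change of measure from \cite{BH,FHT}, and
the identity used for verification from \cite{LZ,LLL}. The gradient formula is a
case of Danskin's envelope theorem. Viewing $y$ as a fixed point of a semigroup
modulo constants is familiar from weak KAM theory \cite{Fathi}. Convergence of
finite horizon solutions is known in related settings \cite{FIL,HMR}; in
\cite{HMR} it is deduced from coupling estimates once the ergodic solution is
available. Combining Girsanov's theorem with contraction of paths is in the
spirit of asymptotic coupling \cite{HMS}. Our contribution is Lemma \ref{key}
and its use in place of the ergodic theory described above. We are not aware of
an earlier appearance of it.

Section \ref{sec:model} sets up the model, and Section \ref{sec:power} proves
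the theorem. Section \ref{sec:example} contains the example, Section
\ref{sec:risk} treats the risk-sensitive game, and Section \ref{sec:end} closes
the paper.

\section{The factor model and robust forward performance processes}
\label{sec:model}

Let $W$ be a $d$-dimensional Brownian motion on a filtered space
$(\Omega,\F,(\F_t),\PP)$ with the usual conditions. The factor $V$ and the
wealth $X^\pi>0$ follow
\begin{equation}\label{model}
dV_t=\eta(V_t)\,dt+\kappa\,dW_t,\qquad
dX^\pi_t=X^\pi_t\,\pi_t\cdot(\theta(V_t)\,dt+dW_t).
\end{equation}
Here $\theta$ is the market price of risk, and $\pi$ is the vector of portfolio
weights rescaled by the stock volatility. We write $V^v$ for the factor started
at $v\in\R^d$, and we fix $\delta\in(0,1)$. The following assumption is in force
throughout.

\begin{assumption}\label{ass}
(H1) $\theta$ is bounded by $K_\theta$ and is $C_\theta$-Lipschitz.

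(H2) $\kappa$ is an invertible matrix with $\Tr(\kappa\kappa^\top)\le1$, and
$\eta$ is Borel with
\[
(\eta(v)-\eta(\bar v))\cdot(v-\bar v)\le-C_\eta|v-\bar v|^2,
\qquad C_\eta>a:=\frac{\delta C_\theta}{1-\delta}.
\]

(H3) The portfolio set $\Pi\subset\R^d$ is closed, convex and contains $0$. The
scenario set $\UU\subset\R^d$ is non-empty, compact and convex.
\end{assumption}

Put $K=K_\theta+\max_{u\in\UU}|u|$. In \cite{LLL} the constant $C_\eta>0$ must
satisfy $C_\eta\ge3a(K\vee1)$, which implies $C_\eta>a$. The map $-\eta$ is
monotone on all of $\R^d$, hence locally bounded. The theorems of Girsanov and
Yamada--Watanabe then give a unique strong solution $V^v$, since (H2) ensures
pathwise uniqueness and excludes explosion.

For a bounded progressively measurable process $\gamma$, let $\PP^\gamma$ have
density $\mathcal E(\int\gamma\cdot dW)_t$ on each $\F_t$. We write $E_\gamma$
for its expectation and $W^\gamma=W-\int\gamma\,dt$ for its Brownian motion. If
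$|\gamma|\le B$ and $\xi$ is $\F_{t+s}$-measurable, Bayes' rule and the
Cauchy--Schwarz inequality give
\begin{equation}\label{CS}
E\big[|\xi|\,\big|\,\F_t\big]\le e^{B^2s/2}E_\gamma[\xi^2|\F_t]^{1/2},\qquad
E_\gamma\big[|\xi|\,\big|\,\F_t\big]\le e^{B^2s/2}E[\xi^2|\F_t]^{1/2}.
\end{equation}

\subsection{The stochastic differential game}

Let $\mathcal U$ be the set of progressively measurable $\UU$-valued processes.
Let $\tilde\Pi$ be the set of progressively measurable $\Pi$-valued processes
for which $\int\pi\cdot dW$ is a BMO martingale on bounded intervals. We only
use that such processes are locally square integrable and include the bounded
ones. For $x>0$ and $0\le t\le s$, the payoff is
\[
J(\pi,u)=J(x,t;s,\pi,u)=E_u[U(X^\pi_s,s)\,|\,\F_t],\qquad X^\pi_t=x.
\]
The next definition is \cite[Definition 4]{LLL} with zero realization process,
which is the case that the theorem concerns.

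\begin{definition}\label{def}
A process $U(x,t)$ is a robust forward performance process if it is
progressively measurable for each $x>0$, strictly increasing and strictly
concave in $x$, and for all $x>0$ and $0\le t\le s$,
\begin{equation}\label{self}
\esssup_{\pi\in\tilde\Pi}\essinf_{u\in\mathcal U}J(\pi,u)=U(x,t)\quad\text{a.s.}
\end{equation}
\end{definition}

A strategy is a map $\alpha:\mathcal U\to\tilde\Pi$ or
$\beta:\tilde\Pi\to\mathcal U$ that is non-anticipative: inputs that agree
a.e.\ up to some time have outputs that agree a.e.\ up to that time. The game
has the lower and upper values
\[
\underline U=\essinf_\beta\esssup_{\pi}J(\pi,\beta(\pi)),\qquad
\overline U=\esssup_\alpha\essinf_{u}J(\alpha(u),u).
\]
A strategy is optimal if it attains the corresponding outer extremum.

\subsection{Estimates for the factor}

For a Borel function $w$ of linear growth, put
\[
P_sw(v)=E[w(V^v_s)],\quad \|w\|=\sup_v\frac{|w(v)|}{1+|v|^2},\quad
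\varepsilon_s(w)=\|P_sw-P_sw(0)\|.
\]
Constants denoted by $C_B$ depend only on $B$ and the model.

\begin{lemma}\label{factor}
{\rm i)} $|V^v_t-V^{\bar v}_t|\le e^{-C_\eta t}|v-\bar v|$.

{\rm ii)} If $|\gamma|\le B$, then $E_\gamma[1+|V^v_t|^2]\le C_B(1+|v|^2)$ for
all $t\ge0$.

{\rm iii)} If $w$ is $\ell$-Lipschitz, then
$\varepsilon_s(w)\le\ell e^{-C_\eta s}$. If $w$ is Borel and of linear growth,
then $\varepsilon_s(w)\to0$ as $s\to\infty$.
\end{lemma}

\begin{proof}
The noise cancels in $V^v-V^{\bar v}$, so (H2) gives i). Under $\PP^\gamma$, the
drift of $|V|^2$ is at most
$-2C_\eta|V|^2+2(|\eta(0)|+B)|V|+1\le C_B-C_\eta|V|^2$. Applying It\^o's formula
to $e^{C_\eta t}|V_t|^2$ and localizing gives ii). The first claim of iii)
follows from i).

By ii), $\varepsilon_s(w)\le C\|w\|$ uniformly in $s$, so the property
$\varepsilon_s(w)\to0$ passes to limits in $\|\cdot\|$. It thus extends from
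Lipschitz to bounded continuous functions and, by truncation, it remains to
prove it for bounded Borel $w$. Since
$\varepsilon_{s+1}(w)=\varepsilon_s(P_1w)$, we only need the classical fact that
$P_1w$ is continuous. To see this, remove the drift by Girsanov's theorem until
$V^v$ leaves the unit ball around $v$. The total variation distance between the
laws of $V^v_h$ and $v+\kappa W_h$ then tends to $0$ as $h\downarrow0$, locally
uniformly in $v$. So $P_1w=P_hP_{1-h}w$ is the locally uniform limit of the
Gaussian convolutions $v\mapsto E[(P_{1-h}w)(v+\kappa W_h)]$, which are
continuous.
\end{proof}

\section{Power robust forward performance processes}
\label{sec:power}

For $v,z\in\R^d$, $\pi\in\Pi$ and $u\in\UU$, define as in \cite{LLL}
\begin{gather*}
F(v,z,\pi,u)=-\tfrac12\delta(1-\delta)|\pi|^2+\delta\pi\cdot(\theta(v)+z+u)
+z\cdot u+\tfrac12|z|^2,\\
G(v,z)=\min_{u\in\UU}\max_{\pi\in\Pi}F(v,z,\pi,u).
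\end{gather*}
The inner maximum, which we call $H(v,z,u)$, is attained at
\[
\alpha^*(v,z,u)=\Proj_\Pi\Big(\frac{\theta(v)+z+u}{1-\delta}\Big).
\]
Let $u^*(v,z)$ be any Borel minimizer of $H(v,z,\cdot)$ on $\UU$, and put
$\pi^*(v,z)=\alpha^*(v,z,u^*(v,z))$. Let $\beta^*(v,z,\pi)$ be $u^*(v,z)$ if
$\pi=\pi^*(v,z)$, and any Borel minimizer of $F(v,z,\pi,\cdot)$ otherwise. Both
functions being minimized are continuous, and convex in $u$, so one may take the
minimizers of least norm.

\begin{proposition}\label{ham}
For each $R$, the driver $G$ is bounded and Lipschitz on
$\R^d\times\{|z|\le R\}$, and
\begin{equation}\label{Gv}
|G(v,z)-G(\bar v,z)|\le a(K+|z|)|v-\bar v|.
\end{equation}
With $(v,z)$ suppressed, all $\pi\in\Pi$ and $u\in\UU$ satisfy
\begin{equation}\label{chain}
F(\pi,\beta^*(\pi))\le F(\pi,u^*)\le G\le F(\pi^*,u)\le F(\alpha^*(u),u).
\end{equation}
\end{proposition}

\begin{proof}
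We have $H=\Phi(\theta(v)+z+u)+z\cdot u+\frac12|z|^2$, where
\[
\Phi(p)=\max_{\pi\in\Pi}\{\delta\pi\cdot p-\tfrac12\delta(1-\delta)|\pi|^2\}.
\]
The convex function $\Phi$ has the continuous subgradient
$\delta\Proj_\Pi(p/(1-\delta))$, which is therefore its gradient. As $0\in\Pi$,
we get $|\nabla\Phi(p)|\le\delta|p|/(1-\delta)$. This proves the stated bounds
for $H$, uniformly in $u$, and hence for $G$.

The same formula gives $\nabla_uH=\delta\alpha^*(u)+z$, so the first order
condition at $u^*$ is
\[
0\le(\delta\pi^*+z)\cdot(u-u^*)=F(\pi^*,u)-G.
\]
The other three inequalities in \eqref{chain} hold by definition.
\end{proof}

We next prove the averaging inequality. The point is that the constant $c$ in it
depends neither on the starting point $v$ nor on the measure $\PP^\gamma$.

\begin{lemma}\label{key}
Let $s>0$, $n\ge1$, and let $w_1,\dots,w_{n+1}$ be Borel functions with
$|w_k(\cdot)-w_k(0)|\le\ell(1+|\cdot|)$ and $\varepsilon_s(w_k)\le\varepsilon$.
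Put $c_k=P_sw_{k+1}(0)$ and $c=\frac1n\sum_{k=1}^nc_k$. Let $|\gamma|\le B$, and
let $M$ be a $\PP^\gamma$-martingale on $[0,(n+1)s]$ with
$M_{ks}=w_k(V^v_{ks})$ for $1\le k\le n+1$. Then
\[
E_\gamma|M_t-c|\le C_B(1+|v|^2)
\Big(\frac{\ell e^{B^2s/2}}{\sqrt n}+\varepsilon\Big),\qquad 0\le t\le s.
\]
\end{lemma}

\begin{proof}
The increments $D_k=M_{(k+1)s}-M_{ks}$ are orthogonal under $\PP^\gamma$, so
Lemma \ref{factor} ii) gives
\begin{equation}\label{energy}
\sum_{k=1}^nE_\gamma[D_k^2]\le E_\gamma\big[(M_{(n+1)s}-w_{n+1}(0))^2\big]
\le C_B\ell^2(1+|v|^2).
\end{equation}
Under the original measure $\PP$, the Markov property gives
\[
M_{ks}-c_k=\big(P_sw_{k+1}(V^v_{ks})-P_sw_{k+1}(0)\big)-E[D_k|\F_{ks}].
\]
Since $|M-c_k|$ is a $\PP^\gamma$-submartingale, this identity and \eqref{CS}
yield
\[
E_\gamma|M_t-c_k|\le E_\gamma|M_{ks}-c_k|
\le\varepsilon\,C_B(1+|v|^2)+e^{B^2s/2}E_\gamma[D_k^2]^{1/2}.
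\]
Average over $k$, and apply the Cauchy--Schwarz inequality and \eqref{energy}.
\end{proof}

We now turn to the ergodic BSDE
\begin{equation}\label{ebsde}
dY_t=(\lambda-G(V_t,Z_t))\,dt+Z_t\cdot dW_t,\qquad t\ge0.
\end{equation}
A Markovian solution consists of a Borel function $y$ of linear growth, a
bounded Borel function $z$ and a constant $\lambda$, such that $Y=y(V)$ and
$Z=z(V)$ satisfy \eqref{ebsde}. Put $L=aK/(C_\eta-a)$, so that
$a(K+L)=C_\eta L$.

We use the following result of Pardoux and Peng \cite{PP} (see also
\cite[Section 2]{EPQ}). In the augmented Brownian filtration, a BSDE on a
bounded interval with square integrable data and a uniformly Lipschitz driver
has a unique solution with $E[\sup_t|Y_t|^2+\int|Z_t|^2dt]<\infty$. In this
norm, the solution depends continuously on $L^2$ perturbations of the terminal
value and the driver.

\begin{lemma}\label{wellposed}
There is a triple $(y,z,\lambda)$, with $y$ $L$-Lipschitz and $|z|\le L$, that
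is a Markovian solution of \eqref{ebsde} for every starting point. If
$(\bar y,\bar z,\bar\lambda)$ is a Markovian solution for one starting point,
then $\bar\lambda=\lambda$, the process $\bar y(V)-y(V)$ is constant, and
$\bar z(V)=z(V)$, $dt\otimes d\PP$-a.e. If it is a solution for every starting
point, then $\bar y-y$ is constant on $\R^d$.
\end{lemma}

\begin{proof}
\emph{Step 1. Finite horizons.} Let $\hat G(v,z)=G(v,q(z))$, where $q$ is the
projection onto $\{|z|\le L\}$. By Proposition \ref{ham}, $\hat G$ is bounded,
$C_\eta L$-Lipschitz in $v$, and $B$-Lipschitz in $z$ for some $B$. For an
$L$-Lipschitz function $f$, solve
\begin{equation}\label{finite}
Y_t=f(V^v_T)+\int_t^T\hat G(V^v_r,Z_r)\,dr-\int_t^TZ_r\cdot dW_r,
\qquad 0\le t\le T,
\end{equation}
and set $S_Tf(v)=Y_0$. The operator $S_T$ commutes with the addition of
constants, and has the usual flow property
\begin{equation}\label{flow}
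Y_t=S_{T-t}f(V^v_t).
\end{equation}
Indeed, restart the factor at time $t$ from a square integrable variable $\xi$
determined by $W$ up to time $t$. If $\xi$ takes finitely many values,
uniqueness gives $Y_t=S_{T-t}f(\xi)$. This extends to $\xi=V^v_t$ by Lemma
\ref{factor} i) and continuous dependence.

Let $(\bar Y,\bar Z)$ solve \eqref{finite} with data $(\bar f,\bar v)$. Define
\begin{equation}\label{lin}
\gamma=\frac{\hat G(V^{\bar v},Z)-\hat G(V^{\bar v},\bar Z)}{|Z-\bar Z|^2}
\,(Z-\bar Z),
\end{equation}
with $\gamma=0$ where $Z=\bar Z$. Then $|\gamma|\le B$ and
\begin{equation}\label{diff}
d(Y-\bar Y)=\big(\hat G(V^{\bar v},Z)-\hat G(V^v,Z)\big)dt
+(Z-\bar Z)\cdot dW^\gamma.
\end{equation}
The stochastic integral is a $\PP^\gamma$-martingale, by \eqref{CS} and the
Burkholder--Davis--Gundy inequality. Hence, by Lemma \ref{factor} i),
\[
|S_Tf(v)-S_T\bar f(\bar v)|\le E_\gamma|f(V^v_T)-\bar f(V^{\bar v}_T)|
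+L(1-e^{-C_\eta T})|v-\bar v|.
\]
Taking $\bar f=f$ shows that $S_Tf$ is again $L$-Lipschitz, and \eqref{flow}
then gives $S_tS_T=S_{t+T}$. Taking $\bar v=v$, and using \eqref{CS} and
dominated convergence, shows that $S_T$ is continuous under pointwise
convergence of $L$-Lipschitz functions.

\emph{Step 2. Construction of $y$ and $\lambda$.} Put $y_T=S_T0-(S_T0)(0)$. Let
$h\ge0$ and $T\ge(n+1)s$, and take $f=S_h0$, $\bar f=0$ and $\bar v=v$. By
\eqref{flow} and \eqref{diff}, Lemma \ref{key} applies to $M=Y-\bar Y$, with the
$2L$-Lipschitz functions $w_k=S_{T-ks}f-S_{T-ks}0$. Use it at $t=0$ for the two
starting points $v$ and $0$. The constant $c$ cancels, and
\[
|y_{T+h}(v)-y_T(v)|\le4LC_B(1+|v|^2)
\Big(\frac{e^{B^2s/2}}{\sqrt n}+e^{-C_\eta s}\Big).
\]
Choosing first $s$ and then $n$ large, we see that $y_T$ converges pointwise, as
$T\to\infty$, to an $L$-Lipschitz function $y$.

Each function $S_ty_T-y_{T+t}$ is constant, so the limit $S_ty-y$ is a constant
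$\Lambda(t)$. The function $\Lambda$ is additive by the semigroup property, and
locally bounded by \eqref{finite}. Hence $S_ty=y+\lambda t$ for some
$\lambda\in\R$.

\emph{Step 3. Construction of $z$.} By \eqref{flow}, the solution of
\eqref{finite} with $f=y$ is $y(V_t)+\lambda(T-t)$. Thus $Y=y(V)$ satisfies
\eqref{ebsde} with $\hat G$ in place of $G$. The integrand $Z$ does not depend
on $T$, as it is determined by the martingale part of $Y$. Since $y$ is
$L$-Lipschitz, a comparison of the quadratic variations of $y(V)$ and $V$ gives
\[
\int_t^s|Z_r|^2dr\le L^2\Tr(\kappa\kappa^\top)(s-t)\le L^2(s-t).
\]
So $|Z|\le L$ a.e., and the truncation has no effect.

The functions $z_m(v)=mE[y(V^v_{1/m})W_{1/m}]$ are continuous. As $Y$ has
bounded drift, the Markov property and It\^o's isometry give
\begin{align*}
z_m(V_t)&=mE\big[(Y_{t+1/m}-Y_t)(W_{t+1/m}-W_t)\,\big|\,\F_t\big]\\
&=E\Big[m\int_t^{t+1/m}Z_r\,dr\,\Big|\,\F_t\Big]+O(m^{-1/2}).
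\end{align*}
For a.e.\ $t$ this tends to $Z_t$ a.s., by Lebesgue's differentiation theorem
and bounded convergence. Hence $Z=z(V)$, where $z=q(\lim_mz_m)$ wherever the
limit exists, and $z=0$ elsewhere.

\emph{Step 4. Uniqueness.} Let $(\bar y,\bar z,\bar\lambda)$ be a solution for
the starting point $v$, and put $w=y-\bar y$ and $\mu=\lambda-\bar\lambda$.
Define $\gamma$ by \eqref{lin}, with $\bar v=v$, $\bar Z=\bar z(V)$, and $G$ in
place of $\hat G$. It is bounded because $z$ and $\bar z$ are. Then
\[
M_t:=w(V_t)-\mu t=w(v)+\int_0^t(z-\bar z)(V_r)\cdot dW^\gamma_r
\]
is a $\PP^\gamma$-martingale. Apply Lemma \ref{key} with $w_k=w-\mu ks$, at the
times $0$ and $t\le s$, and let $n\to\infty$. This gives
$E_\gamma|M_t-M_0|\le C\varepsilon_s(w)$, with $C$ independent of $s$. Letting
$s\to\infty$, we find that $M$ is constant, and so $\bar z(V)=z(V)$. Moreover
$\mu t=P_tw(v)-w(v)$ is bounded in $t$, so $\mu=0$ and $w(V)$ is constant. If
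this holds for every $v$, then $w=P_sw$, and
$\|w-w(0)\|=\varepsilon_s(w)\to0$.
\end{proof}

We can now prove the representation theorem \cite[Theorem 12]{LLL}.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $(y,z,\lambda)$ be the Markovian solution
of \eqref{ebsde}, unique in the sense of Lemma \ref{wellposed}. Then
\[
U(x,t)=\frac{x^\delta}{\delta}e^{y(V_t)-\lambda t}
\]
is a robust forward performance process, and
$\underline U=\overline U=U(x,t)$ for all $s\ge t$. With $Z=z(V)$, the controls
\[
\pi^*_t=\pi^*(V_t,Z_t),\qquad u^*_t=u^*(V_t,Z_t)
\]
form a saddle point of $J$, and the strategies
\[
\alpha^*(u)_t=\alpha^*(V_t,Z_t,u_t),\qquad
\beta^*(\pi)_t=\beta^*(V_t,Z_t,\pi_t)
\]
are optimal. More precisely, for all $\pi\in\tilde\Pi$ and $u\in\mathcal U$,
\begin{equation}\label{four}
\max\{J(\pi,u^*),J(\pi,\beta^*(\pi))\}\le U(x,t)
\le\min\{J(\pi^*,u),J(\alpha^*(u),u)\},
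\end{equation}
with equality for $(\pi,u)=(\pi^*,u^*)$. The optimal wealth in the worst-case
scenario is
\[
X^*_t=X_0\,\mathcal E\Big(\int_0^\cdot\pi^*_r\cdot
\big[(\theta(V_r)+u^*_r)\,dr+dW^{u^*}_r\big]\Big)_t.
\]
\end{theorem}

\begin{proof}
The process $U$ is adapted and continuous, and it is strictly increasing and
strictly concave in $x$. The processes $\pi^*$ and $\alpha^*(u)$ are bounded by
$(K+L)/(1-\delta)$, hence admissible. Both strategies act pointwise in time, so
they are non-anticipative.

By \eqref{model} and \eqref{ebsde},
\begin{equation}\label{ito}
U(X^\pi_s,s)=U(x,t)\,N_s
\exp\Big(\int_t^s\big[F(V_r,Z_r,\pi_r,u_r)-G(V_r,Z_r)\big]dr\Big),
\end{equation}
where $N=\mathcal E(\int_t^\cdot(\delta\pi+Z)\cdot dW^u)$. Under $\PP^u$, the
positive local martingale $N$ is always a supermartingale, and it is a
martingale when $\pi$ is bounded. So the first two inequalities of \eqref{chain}
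give the left half of \eqref{four}, and the last two give the right half. At
$(\pi^*,u^*)$ the four payoffs coincide, because $\alpha^*(u^*)=\pi^*$ and
$\beta^*(\pi^*)=u^*$.

In particular $J(\pi,u^*)\le U(x,t)\le J(\pi^*,u)$, which is the saddle point
property and implies \eqref{self}. For arbitrary strategies $\alpha$ and
$\beta$, \eqref{four} also gives
\begin{gather*}
\esssup_\pi J(\pi,\beta^*(\pi))\le U(x,t)\le J(\pi^*,\beta(\pi^*)),\\
J(\alpha(u^*),u^*)\le U(x,t)\le\essinf_uJ(\alpha^*(u),u).
\end{gather*}
Hence $\underline U=\overline U=U(x,t)$, and these values are attained by
$\beta^*$ and $\alpha^*$. The formula for $X^*$ is \eqref{model} written in
terms of $W^{u^*}$.
\end{proof}

\section{An example}
\label{sec:example}

The maps $\alpha^*$ and $\beta^*$ are pointwise best replies for $F$, and they
secure the value $U(x,t)$ against every opponent. The equalities in displays
(15) and (18) of \cite{LLL} say further that they optimize $J$ against each
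fixed control. We show that both equalities can fail. The inequalities in those
displays, together with (16) and (19) there, are contained in \eqref{four}.

Take $d=1$, $\theta=0$, $\eta(v)=-v$, $\kappa=1$, $\Pi=\R$ and $\UU=[-1,1]$. The
assumptions of \cite{LLL} hold, $(y,z,\lambda)=(0,0,0)$, and $\pi^*=u^*=0$. Let
$t=0$, $s=2$ and $\chi_r=\mathbf 1_{(1,2]}(r)\mathbf 1_{\{W_1>0\}}$.

Against $\pi=\chi$, the strategy $\beta^*$ plays $-\chi$. For
$u=\epsilon\mathbf 1_{[0,1]}-\chi$ with $0\le\epsilon\le1$, \eqref{ito} gives
\[
J(\chi,u)=\frac{x^\delta}{\delta}
\Big[1-\big(1-e^{-\delta(3-\delta)/2}\big)\PP(W_1+\epsilon>0)\Big].
\]
This is strictly decreasing in $\epsilon$, so $\beta^*(\chi)$ is not a
minimizer.

Against $u=\chi$, the strategy $\alpha^*$ plays $\chi/(1-\delta)$. For
$\pi=\epsilon\mathbf 1_{[0,1]}+\chi/(1-\delta)$,
\[
J(\pi,\chi)=\frac{x^\delta}{\delta}e^{-\delta(1-\delta)\epsilon^2/2}
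\Big[1+\big(e^{\delta/(2-2\delta)}-1\big)\PP(W_1+\delta\epsilon>0)\Big].
\]
The derivative at $\epsilon=0$ is positive, so $\alpha^*(\chi)$ is not a
maximizer.

\section{Connection with the ergodic risk-sensitive game}
\label{sec:risk}

Identity \eqref{ito} also yields \cite[Theorem 22]{LLL}, with no auxiliary
ergodic BSDE and no comparison theorem. By \eqref{model}, the payoff considered
there can be written in either of the forms
\begin{align*}
\mathcal J(\pi,u)&=\limsup_{T\to\infty}\frac1T\ln E_{\delta\pi+u}
\Big[e^{\int_0^T(\delta\pi_t\cdot(\theta(V_t)+u_t)
-\frac12\delta(1-\delta)|\pi_t|^2)dt}\Big]\\
&=\limsup_{T\to\infty}\frac1T\ln E_u\big[(X^\pi_T)^\delta\big].
\end{align*}

\begin{theorem}
Let Assumption \ref{ass} hold and let $\Pi$ be bounded. Then
$\mathcal J(\pi,u^*)\le\lambda\le\mathcal J(\pi^*,u)$ for all $\pi\in\tilde\Pi$
and $u\in\mathcal U$. Consequently
$\lambda=\inf_u\sup_\pi\mathcal J=\sup_\pi\inf_u\mathcal J$, with saddle point
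$(\pi^*,u^*)$.
\end{theorem}

\begin{proof}
The process $\gamma=u+\delta\pi+Z$ is bounded, say by $B$. By \eqref{ito},
\[
E_u\big[(X^\pi_T)^\delta\big]=X_0^\delta\,e^{y(V_0)+\lambda T}
E_\gamma\Big[e^{-y(V_T)}e^{\int_0^T(F-G)\,dr}\Big].
\]
In view of \eqref{chain}, it suffices to bound $E_\gamma[e^{-y(V_T)}]$ above and
away from zero, uniformly in $T$. Jensen's inequality and Lemma \ref{factor} ii)
give the lower bound. For the upper bound, let $\phi(v)=e^{C_\eta|v|^2/2}$.
Under $\PP^\gamma$, the drift of $\phi(V)$ is at most
\[
C_\eta\phi(V)\big(-\tfrac12C_\eta|V|^2+(|\eta(0)|+B)|V|+\tfrac12\big)
\le C_B-\phi(V).
\]
As in Lemma \ref{factor} ii), it follows that
$\sup_TE_\gamma[\phi(V_T)]<\infty$. Since $y$ is Lipschitz, $e^{-y}\le C\phi$.
\end{proof}

\section{Conclusion}
\label{sec:end}

Under Assumption \ref{ass}, the power robust forward performance process has
been constructed from finite horizon Lipschitz BSDEs and one martingale
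inequality. Ergodic properties were needed only for the unperturbed factor;
under the changed measures, the main theorem used nothing beyond a second moment
bound. The threshold $C_\eta>a$ served only to provide the Lipschitz constant
$L$ in Step 1. Whether an equally short argument covers every $C_\eta>0$ is not
addressed here.

\end{document}
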